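# Solving Inequality Constrained Assignment Problems with a Nearly Linear Number of Forward and Reverse Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a forward bid a person names a best object at given prices, and in a reverse bid an object names a best person at given profits. We show that a feasible asymmetric assignment problem with m persons and integer benefits of magnitude at most C can be solved exactly with O(m log⁶(2mC)) bids, whatever the number of objects. For polynomially bounded C this is optimal up to logarithmic factors. The best published bounds known to us are of order m^{3/2}, even for unweighted symmetric problems. We also obtain nearly linear bounds for transportation and multiassignment problems with integer data. The algorithms are deterministic and run in polynomial time. They use both kinds of bids, and they may quote different prices to different bidders.

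**Key words.** assignment problem, auction, reverse auction, demand queries, matrix entropy

**AMS subject classifications.** 90C27, 90C35, 68Q25

## 1. Introduction

Suppose that m persons must be assigned to distinct objects, chosen among n ≥ m, with maximum total benefit. An auction algorithm learns about the benefits through bids. The method of Bertsekas [Ber79] uses bids by persons. Bertsekas, Castañon, and Tsaknakis [BCT93] added bids by objects. They proved that a combination of the two solves asymmetric assignment and multiassignment problems with integer benefits in finitely many iterations (their Propositions 7, 9, and 11). We ask how many bids are really needed.

For symmetric problems with integer benefits bounded by C, the analysis of ε-scaling gives O(m² log(mC)) bids [BeE88]. The related auction of [ALT21] can need Ω(m²) rounds to reach an optimum, even on a path [KNW26]. Methods that combine scaling with augmenting paths examine each node on the order of √m log(mC) times [GaT89], [OrA92], and this extends to asymmetric problems [RaT12].

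Nisan [Nis21] studied forward bids as a query model, under the name *demand queries*. For unweighted matching he noted an O(m^{3/2}) bound and asked whether nearly linear complexity is possible. Blikstad et al. [BBE22] obtained a nearly linear bound by cutting planes, using a stronger query that tests an arbitrary set of person-object pairs for an arc. Simulating one such query may take m bids. We know of no published bound below order m^{3/2} for bids, even when both sides may bid. The almost linear time flow algorithm of [CKL22] reads every arc, so it does not give one.

In this paper we show that a polylogarithmic number of bids per person suffices. The main idea is to maintain, along with prices and profits, a few correlation matrices indexed by the nodes. We require the two ends of an arc with small slack to be correlated, and we charge for correlation through matrix entropy. Any substantial change in the status of an arc can then be attributed to one of its ends, and the total change over all nodes is small. Hence few nodes have to bid again.

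In §2 we define the bidding model, and in §3 we prove this stability property. In §4 we treat problems with N = m + n nodes and integer bounds on the node degrees, the upper bounds summing to U. We solve them with O(N log⁵(NCU)) bids (Proposition 6). In §5 we remove the dependence on n for asymmetric assignment, which gives our main result, a bound of O(m log⁶(2mC)) bids (Proposition 7). In §6 we solve the one-sided and two-sided multiassignment problems of [BCT93] with that many bids plus at most two for each pair of the solution (Proposition 8).

These results concern the number of bids. The computation between bids is polynomial but heavy, and we claim no improvement in running time. Reverse bids are essential to our proof, so we do not settle Nisan's question for forward bids alone.

Several ingredients are borrowed. Discovering arcs as violated dual constraints follows [BBE22]. Barriers whose size depends on the number of nodes rather than arcs appear in [LeS14], and matrix entropy is a standard regularizer in semidefinite programming [ArK07]. Proposition 2 combines Klein's inequality with a phase rotation argument familiar from statistical mechanics; compare [WiY63], [MeW66]. The dyadic argument in Proposition 5 is that of the Rademacher–Menshov inequality, and it resembles lazy updating in interior point methods [CLS19]. Section 5 uses the lattice structure of optimal dual solutions [ShS71].

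## 2. Forward and reverse bids

Let V be the set of all persons and objects, and let N = m + n ≥ 2. A *pair* (i,j) always consists of a person i and an object j. The pairs that may be matched form the arc set 𝒜, and we write A(i) and B(j) for the neighbors of i and j. The benefits a_ij are integers in [−C, C], where C is a positive integer. The algorithm knows V and C. It has access to 𝒜 and to the benefits only through bids.

**DEFINITION 1.** In a *forward bid*, the algorithm chooses a person i and prices p_j ∈ ℤ ∪ {∞}. It receives an object j ∈ A(i) maximizing a_ij − p_j, together with the maximum, called the *value* of the bid. In a *reverse bid*, it chooses an object j and profits π_i ∈ ℤ ∪ {∞}. It receives a person i ∈ B(j) maximizing a_ij − π_i, together with the value. Ties are broken arbitrarily. If there is no finite candidate, only the value −∞ is returned.

These are the operations (2) and (7) of [BCT93]. A sufficiently large integer can take the place of ∞. A bid of finite value reveals one arc and its benefit.

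Every deterministic algorithm for the assignment problem needs (1 − o(1))m bids in the worst case. Indeed, let 𝒜 be an unknown perfect matching between the persons and the first m objects, with unit benefits. There are m! possible solutions, and each bid has at most m + 1 possible answers.

We first consider the problem

$$
\begin{aligned}
\text{maximize}\quad&\sum_{e\in\mathcal A}a_ex_e\\
\text{subject to}\quad& l_v\le\sum_{e\ni v}x_e\le u_v\quad\forall v\in V,\qquad x\ge0,
\end{aligned}\tag{1}
$$

where 0 ≤ l_v ≤ u_v are known integers and U = Σ_v u_v ≥ 1. It includes symmetric and asymmetric assignment, transportation, and the bounded multiassignment problem (42) of [BCT93]. We assume that (1) is feasible and denote its optimal value by A\*.

Write y_v for the profit or price of node v. The dual problem is to minimize

$$\phi(y)=\sum_{v}\max\{l_vy_v,\;u_vy_v\}$$

subject to y_i + y_j ≥ a_ij on all arcs. Put M = NC and Y = [−M, M]^V. For H ⊆ 𝒜, define

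$$\operatorname{val}(H)=\min\{\phi(y): y\in Y,\ \ y_i+y_j\ge a_{ij}\ \ \forall (i,j)\in H\}.$$

**PROPOSITION 1.**

(a) *The dual problem has an optimal solution y\* in the interior of Y. In particular, val(𝒜) = A\*.*

(b) *If val(H) > A\* − 1, then problem (1) restricted to the arcs of H is feasible and has optimal value A\*.*

(c) *If ε > 0 and y ∈ Y satisfies y_i + y_j ≥ a_ij − ε/2 on H, then val(H) ≤ φ(y) + εU/2.*

*Proof.* (a) Restrict the dual problem to a closed orthant containing an optimal solution. There φ is linear, so some vertex y\* is optimal. Each component of the graph of tight arcs contains a node with y\*_v = 0. Otherwise we could shift its profits and prices slightly in opposite directions, with either sign. Hence |y\*_v| ≤ (N − 1)C for all v.

(b) Total unimodularity, applied in each orthant, shows that val(H) is an integer. Since val(H) ≤ A\*, equality holds. Thus y\* is a local, and therefore global, minimizer of the dual problem for H without the restriction y ∈ Y. Linear programming duality gives the claim.

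(c) The vector with coordinates min{y_v + ε/2, M} satisfies the constraints of H. Its cost is at most φ(y) + εU/2. □

It therefore suffices to discover a set H with val(H) > A\* − 1.

## 3. Correlated prices and profits

We will use scaling phases h = 0, 1, …. In phase h we set

$$\varepsilon=2^{-h}M,\qquad K=h+4,\qquad r_k=2^k\varepsilon\quad(k=0,\dots,K).$$

Throughout this section the phase is fixed. A *correlation matrix* is a real symmetric positive semidefinite matrix indexed by V, with unit diagonal. Its entries lie in [−1, 1]. Its eigenvalues sum to N, so

$$0\le \operatorname{tr}(Z\ln Z)\le N\ln N.\tag{2}$$

**DEFINITION 2.** A *state* ξ = (y, Z_0, …, Z_K) consists of a vector y ∈ Y and K + 1 correlation matrices. For a pair (i,j) and a hypothetical benefit a ∈ [−C, C], the *slack* is s = y_i + y_j − a, and the *defect* is

$$G_{ij}(a,\xi)=\max_{0\le k\le K}\bigl\{e^{-s/r_k}-Z_k(i,j)\bigr\}.$$

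The *truncated defect* is Ḡ_ij = min{G_ij, 1/2}, which lies in [−1, 1/2].

The defect is increasing in a. The condition G_ij(a,ξ) ≤ 1/2 implies

$$s\ge-\varepsilon/2,\tag{3a}$$

$$Z_k(i,j)\ge e^{-1/4}-\tfrac12>0.27\quad\text{whenever } s\le r_k/4.\tag{3b}$$

Here (3a) follows from e^{−s/ε} ≤ 3/2. It is the approximate dual feasibility that appears in ε-complementary slackness, while (3b) is the additional requirement. Note that s ≤ 3M < r_K/4 always.

For a set H of known arcs, consider the convex program

$$
\begin{aligned}
\text{minimize}\quad&F(\xi)=\frac{\phi(y)}{\varepsilon U}+\sum_{k=0}^K\operatorname{tr}(Z_k\ln Z_k)\\
\text{subject to}\quad&G_{ij}(a_{ij},\xi)\le\tfrac14\quad\forall(i,j)\in H,
\end{aligned}\tag{4}
$$

over the compact set of states. A strictly feasible state is given by

$$y_v=C\quad\forall v,\qquad Z_k(v,z)=\tfrac78\quad\forall k,\ \forall v\ne z.\tag{5}$$

We begin the analysis of (4) with a single matrix.

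**PROPOSITION 2.** *Let w_ij ≥ 0 for (i,j) ∈ H, and let Z minimize*

$$\Psi(X)=\operatorname{tr}(X\ln X)-\sum_{(i,j)\in H}w_{ij}X(i,j)$$

*over correlation matrices. Let P = Z^{1/2}. Then:*

(a) *P and Z have nonnegative entries.*

(b) *For every correlation matrix X, we have ‖X^{1/2} − P‖_F² ≤ Ψ(X) − Ψ(Z), where ‖·‖_F is the Frobenius norm.*

(c) *For every c ∈ ℝ^V,*

$$\sum_{v,z\in V}P(v,z)^2\min\{(c_v-c_z)^2,1\}\le\sum_{(i,j)\in H}w_{ij}\min\{(c_i-c_j)^2,1\}.$$

*Proof.* (a) Let W be the symmetric matrix with W(i,j) = W(j,i) = w_ij/2 on H and zeros elsewhere. Then Ψ(X) = tr(X ln X) − tr(WX). We use this formula also for complex Hermitian X.

The function x ln x has slope −∞ at zero. A singular Z could therefore be improved by moving toward the identity, so Z is positive definite. The optimality conditions give ln Z = W + D with D diagonal. Thus P = exp((W + D)/2). Adding a large multiple of the identity makes W + D entrywise nonnegative and only rescales its exponential. This proves (a).

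(b) Let X be Hermitian and positive semidefinite, with unit diagonal. Since tr(DX) = tr(DZ), we have

$$\Psi(X)-\Psi(Z)=\operatorname{tr}\bigl(X\ln X-X\ln Z-X+Z\bigr).$$

Let (x_α, f_α) and (z_β, g_β) be orthonormal eigensystems of X and Z. The right side equals

$$\sum_{\alpha,\beta}|\langle f_\alpha,g_\beta\rangle|^2\Bigl(x_\alpha\ln\frac{x_\alpha}{z_\beta}-x_\alpha+z_\beta\Bigr).$$

The inequality ln t ≤ t − 1, with t = √(z/x), gives x ln(x/z) − x + z ≥ (√x − √z)². This also holds at x = 0. The sum is therefore at least ‖X^{1/2} − P‖_F².

(c) For real t, let Q be the diagonal unitary matrix with entries exp(√−1 · t c_v), and put X = QZQ\*. Then X has unit diagonal and the same spectrum as Z, and X^{1/2} = QPQ\*. The Hermitian form of (b), just proved, gives

$$2\sum_{v,z}P(v,z)^2\bigl(1-\cos t(c_v-c_z)\bigr)\le\sum_{(i,j)\in H}w_{ij}Z(i,j)\bigl(1-\cos t(c_i-c_j)\bigr).$$

Average over a normal variable t with mean 0 and variance 2, for which the mean of cos(tδ) is exp(−δ²). The result follows from Z(i,j) ≤ 1 and the bounds ½ min{x,1} ≤ 1 − e^{−x} ≤ min{x,1}, valid for x ≥ 0. □

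The next proposition is the central estimate. It applies to all pairs, including those about which nothing is known.

**PROPOSITION 3.** *Let ξ be optimal and ξ′ be feasible for (4), and put κ = 2¹⁷. There are numbers d_v ≥ 0 such that*

$$\sum_{v\in V}d_v^2\le\kappa\,\bigl(F(\xi')-F(\xi)\bigr),\tag{6}$$

*and, for every pair (i,j) and every a ∈ [−C, C],*

$$\bigl|\bar G_{ij}(a,\xi')-\bar G_{ij}(a,\xi)\bigr|\le d_i+d_j.\tag{7}$$

*Proof.* We first bound F(ξ′) − F(ξ) from below, then define d, and finally verify (7).

Write each constraint of (4) as K + 1 separate constraints, and let s_e(y) be the slack of arc e. By the strict feasibility of (5), there are multipliers w_ek ≥ 0, positive only on tight constraints, such that ξ minimizes

$$L=F+\sum_{e\in H}\sum_k w_{ek}\Bigl(e^{-s_e(y)/r_k}-Z_k(e)-\tfrac14\Bigr)$$

over all states. Thus F(ξ′) − F(ξ) ≥ L(ξ′) − L(ξ). The function L separates into a term in y and one term for each Z_k. Hence Proposition 2 applies to each Z_k. Put P_k = Z_k^{1/2} and P′_k = (Z′_k)^{1/2}.

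Define c_i = y′_i − y_i for persons and c_j = −(y′_j − y_j) for objects. The slack of any pair (i,j) then changes by c_i − c_j. For e = (i,j) ∈ H put

$$\delta_{ek}=\frac{c_i-c_j}{r_k},\qquad \omega_{ek}=w_{ek}\,e^{-s_e(y)/r_k}.$$

If w_ek > 0, the exponential here equals 1/4 + Z_k(e), which is at least 1/4 by Proposition 2(a). Thus ω_ek ≥ w_ek/4.

Let β(δ) = e^{−δ} − 1 + δ. The y-term of L changes by Γ + Σ ω_ek β(δ_ek), where

$$\Gamma=\frac{\phi(y')-\phi(y)}{\varepsilon U}-\sum_{e,k}\omega_{ek}\delta_{ek}.$$

By convexity of φ, moving only a fraction t of the way from y to y′ changes that term by at most tΓ + O(t²). Since y is a minimizer, Γ ≥ 0.

The ratio β(δ)/δ² = ∫₀¹(1 − t)e^{−tδ}dt is decreasing, β is increasing for δ ≥ 0, and β(1) > 1/3. Hence β(δ) ≥ min{δ²,1}/3 for all δ. Together with Proposition 2(b), this yields

$$F(\xi')-F(\xi)\ge\sum_k\|P'_k-P_k\|_F^2+\frac1{12}\sum_{e,k}w_{ek}\min\{\delta_{ek}^2,1\}.\tag{8}$$

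Now put τ_k(v,z) = min{|c_v − c_z|/r_k, 1}, and define ρ_v ≥ 0 by

$$\rho_v^2=\sum_k\sum_{z\in V}\Bigl[\bigl(P'_k(v,z)-P_k(v,z)\bigr)^2+P_k(v,z)^2\,\tau_k(v,z)^2\Bigr].$$

By (8) and Proposition 2(c), applied to c/r_k, we have Σρ_v² ≤ 12(F(ξ′) − F(ξ)). So d_v = 96ρ_v satisfies (6).

To prove (7), fix (i,j) and a, and let ρ = ρ_i + ρ_j. The rows of P_k and P′_k are unit vectors, and their inner products are the entries of Z_k and Z′_k. Therefore

$$|Z'_k(i,j)-Z_k(i,j)|\le\rho\quad\forall k.\tag{9}$$

Since P_k is nonnegative and τ_k obeys the triangle inequality, the Cauchy–Schwarz inequality gives

$$Z_k(i,j)\,\tau_k(i,j)\le\sum_zP_k(i,z)P_k(j,z)\bigl(\tau_k(i,z)+\tau_k(j,z)\bigr)\le\rho.\tag{10}$$

Inequality (7) is trivial if ρ ≥ 1/64, or if both defects exceed 1/2. Assume then that ρ < 1/64 and that the defect is at most 1/2 in one of the two states. Let s be the slack in that state, and let k be the least index with s ≤ r_k/4.

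Whichever state it is, (3b) and (9) give Z_k(i,j) ≥ 1/4. By (10), τ_k(i,j) ≤ 4ρ < 1. Thus the two slacks differ by at most 4ρr_k. There are two cases.

(1) If k = 0, both slacks are at least −0.6ε, by (3a). Each function x ↦ exp(−x/r_l) has derivative of magnitude at most 2/ε in that range. Its values at the two slacks differ by at most 8ρ.

(2) If k > 0, then s > r_k/8, so the slacks differ by at most 32ρs ≤ s/2. With u = s/r_l, the two values of exp(−x/r_l) differ by at most 32ρ·u e^{−u/2} ≤ 24ρ.

In either case (9) shows that the defects differ by at most 25ρ. Truncation cannot increase the difference, and (7) follows. □

## 4. A combined forward and reverse auction

The algorithm maintains the set H of discovered arcs and an optimal state ξ of (4). For each pair (i,j) ∉ H it also keeps an integer *ceiling* b_ij, such that a_ij ≤ b_ij if the pair is an arc. A pair outside H is *open* if b_ij ≥ −C. Every undiscovered arc is open.

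Initially H is empty and all ceilings equal C. The set H and the ceilings are carried from one phase to the next. Each phase starts by solving (4) and then repeats the following iteration.

**TYPICAL ITERATION OF THE COMBINED AUCTION.**

*Step 1.* Select an open pair (i,j) with G_ij(b_ij, ξ) ≥ 0.45. If every open pair e has G_e(b_e, ξ) ≤ 1/2, the phase may be ended instead.

*Step 2.* For every pair e ∉ H containing i or j, choose q_e ∈ {−C−1, …, C} such that, for all integers a ∈ [−C, C],

$$a\le q_e\ \Rightarrow\ G_e(a,\xi)\le0.4,\qquad a>q_e\ \Rightarrow\ G_e(a,\xi)\ge0.3.\tag{11}$$

*Step 3.* Obtain a forward bid from i and a reverse bid from j. Use the numbers q_e as the prices and profits, and use ∞ for pairs in H.

*Step 4.* If either bid has positive value, add the arc of one such bid to H and solve (4) again. Otherwise set b_e := min{b_e, q_e} for all pairs considered in Step 2.

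At least one option in Step 1 is always available. In Step 2 one may take the largest a with defect at most 0.35, or −C−1 if there is none. The latitude in both steps will allow us to solve (4) approximately.

Call an iteration *successful* if it adds an arc. The last phase is the first one in which 2εU(K+1)N² ≤ 1, so there are O(log(NCU)) phases. After it, the algorithm returns an optimal integer solution of (1) restricted to H.

For each phase put Θ = (K+1)N ln N, and note that Θ > 1.

**PROPOSITION 4.** *At the end of a phase,*

$$A^*-\operatorname{val}(H)\le\tfrac32\,\varepsilon U\Theta.\tag{12}$$

*During a phase, the optimal value of (4) is nondecreasing and rises by at most 5Θ.*

*Proof.* Let F\*(H) be the optimal value of (4). Take y attaining val(H), and let every Z_k be the all-ones matrix. This state is feasible, so (2) gives the upper bound in

$$\frac{\operatorname{val}(H)}{\varepsilon U}-\frac12\ \le\ F^*(H)\ \le\ \frac{\operatorname{val}(H)}{\varepsilon U}+\Theta.\tag{13}$$

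The lower bound follows from (2), (3a), and Proposition 1(c).

When the phase ends, every arc has defect at most 1/2, because the defect is increasing in the benefit. Proposition 1(c), applied to 𝒜, gives

$$A^*\le\phi(y)+\tfrac12\varepsilon U\le\varepsilon U\bigl(F^*(H)+\tfrac12\bigr)\le \operatorname{val}(H)+\varepsilon U\bigl(\Theta+\tfrac12\bigr).$$

This proves (12).

Every phase starts with A\* − val(H) ≤ 3εUΘ. For h > 0 this follows from (12), since ε has been halved and Θ has increased. For h = 0 it follows from ε = M and |φ| ≤ MU on Y. By (13), the optimal value of (4) starts at no less than A\*/(εU) − 3Θ − 1/2 and never exceeds A\*/(εU) + Θ. It is nondecreasing because constraints are only added. □

**PROPOSITION 5.** *Each phase ends after O(Θ log²Θ) iterations.*

*Proof.* Let R be the number of successful iterations in the phase, which is at most |𝒜|. Let ξ_0, …, ξ_R be the successive optimal states, with values F_0 ≤ … ≤ F_R. For t′ < t, the state ξ_t is feasible for the program solved by ξ_t′. Thus Proposition 3 applies to these two states.

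Consider first the successful iterations. By (11), the arc added at state ξ_t has truncated defect at least 0.3 there. Its defect at ξ_{t+1} is at most 1/4. By (7), its ends satisfy d_i + d_j ≥ 1/20, and so (6) gives F_{t+1} − F_t ≥ 1/(800κ). Proposition 4 now yields R ≤ 4000κΘ.

To count the unsuccessful iterations, call an interval I = (t′, t] ⊆ (0, R] *dyadic* if its length is 2^l for some integer l ≥ 0 and t′ is a multiple of that length. There are at most λ = 1 + ⌈log₂(R+1)⌉ different lengths. Let d_v(I) be the numbers given by Proposition 3 for ξ_t′ and ξ_t. Dyadic intervals of equal length are disjoint, so

$$\sum_{I\text{ dyadic}}\ \sum_{v}d_v(I)^2\le\kappa\lambda(F_R-F_0)\le5\kappa\lambda\Theta.\tag{14}$$

Say that an iteration *involves* the two nodes that bid in it. At most N unsuccessful iterations have the property that neither node was involved in an earlier unsuccessful iteration of the phase.

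Take any other unsuccessful iteration. Let its state be ξ_t, its selected pair (i,j), and the ceiling of that pair at selection b. Let ξ_t′ be the state at the most recent earlier unsuccessful iteration involving i or j. That iteration considered the pair (i,j) in Step 2, and ceilings never rise. Hence

$$\bar G_{ij}(b,\xi_{t'})\le0.4,\qquad \bar G_{ij}(b,\xi_t)\ge0.45.$$

In particular t′ < t. Partition (t′, t] into a family 𝒟 of at most 2λ dyadic intervals. Summing (7) over them gives

$$\sum_{I\in\mathcal D}\bigl(d_i(I)+d_j(I)\bigr)\ge\frac1{20}.$$

By the Cauchy–Schwarz inequality,

$$\sum_{I\in\mathcal D}\bigl(d_i(I)^2+d_j(I)^2\bigr)\ge\frac1{1600\lambda}.\tag{15}$$

Charge the iteration to the terms in (15). For a fixed node v, the intervals (t′, t] belonging to the iterations that involve v are disjoint, by the choice of t′. Thus no term of (14) is charged twice. There are therefore at most N + 8000κλ²Θ unsuccessful iterations, and λ = O(log Θ). □

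This proof shows the role of reverse bids. The change in a defect may be due to either end of the pair. Letting both ends bid ensures that the same change is never charged again.

**PROPOSITION 6.** *If problem (1) is feasible and has integer data, the combined auction finds an optimal integer solution with O(N log⁵(NCU)) forward and reverse bids. It can be implemented deterministically in time polynomial in N and log(CU).*

*Proof.* After the last phase, (12) gives A\* − val(H) < 1. Optimality follows from Proposition 1(b), and an integer solution is found by any polynomial minimum cost flow algorithm. There are O(log(NCU)) phases, each with Θ = O(N log²(NCU)). Every iteration uses two bids, so Proposition 5 gives the stated count.

For the implementation, let ξ′ be any feasible state of (4) whose cost is within 10⁻⁴/(2κ) of optimal. By Proposition 3, all its truncated defects are within 0.01 of those of an exact optimum ξ.

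Such a rational ξ′ can be found in polynomial time. Use y and the entries above the diagonals as coordinates. The feasible set is convex, has diameter polynomial in N, M, and K, and contains a ball of radius 1/(16N) around (5). Approximate membership in the epigraph of F over this set can be tested in polynomial time. The ellipsoid method solves weak linear optimization in polynomial time over a convex body given by a weak membership oracle, an inner ball, and an outer ball [GLS88, §4.3]. Apply it to the epigraph, cut off at an upper bound for F + 1. Then move the result slightly toward (5) to make it exactly feasible.

From ξ′ we can thus estimate any Ḡ_e(a,ξ) within 0.02. In Step 1, select an open pair whose estimate at its ceiling exceeds 0.475, and end the phase if there is none. In Step 2, use bisection to find q_e such that the estimate is at most 0.35 at q_e (unless q_e = −C−1) and exceeds 0.35 at q_e + 1 (unless q_e = C). Since the true defect is increasing in a, (11) holds. These choices form a valid run of the algorithm with the exact states, which never have to be computed. □

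## 5. Asymmetric assignment problems

We now remove the dependence on the number of objects. Consider first the *optional* problem, in which persons as well as objects may remain unassigned. For a set J of objects and a profit vector π ≥ 0, define

$$p_j(\pi)=\max\Bigl\{0,\ \max_{i\in B(j)}(a_{ij}-\pi_i)\Bigr\},\qquad D_J(\pi)=\sum_{i}\pi_i+\sum_{j\in J}p_j(\pi).$$

By duality, the minimum of D_J is the optimal value of the optional problem on J. We say that a minimizer is *optimal for J*.

The following method keeps a set I of active persons, initially all of them, and a set J of objects, initially empty. An object is *fresh* if it has never been selected. The method stops when I is empty and returns the last assignment found.

**TYPICAL ITERATION FOR ASYMMETRIC ASSIGNMENT.**

*Step 1.* Each i ∈ I in turn selects its ⌈2m/|I|⌉ best fresh neighbors, or all of them if there are fewer. This is done by forward bids with price 0 on fresh objects and ∞ elsewhere. Add the selected objects to J.

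*Step 2.* Find an optimal assignment S for the optional problem on J, using Proposition 6.

*Step 3.* Delete from J the objects unassigned under S. Remove from I every person that ran out of fresh neighbors, or that selected in Step 1 an object now unassigned.

**PROPOSITION 7.** *A feasible asymmetric assignment problem with m persons and integer benefits in [−C, C] can be solved exactly, in deterministic polynomial time, with O(m log⁶(2mC)) forward and reverse bids. The same holds for the optional problem.*

*Proof.* Consider the optional problem. A person who stays in I has at least 2m/|I| selected objects, all of them assigned. The selections are disjoint and at most m objects are assigned, so |I| is at least halved. There are thus at most 1 + log₂m iterations.

Step 1 takes O(m) bids and adds at most 3m objects. Hence Step 2 has N, U ≤ 5m, and Proposition 6 gives the bound on the number of bids.

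To prove optimality, we show that after each iteration there is a vector π ≥ 0 with the following properties:

(a) π is optimal for J.

(b) p_j(π) = 0 for every deleted object j.

(c) π_i ≥ a_ij for every i ∉ I and every fresh j ∈ A(i).

Initially π = 0 has these properties. Suppose that π has them, that Step 1 enlarges J to J′, and that π′ is optimal for J′. Let π⁺ and π⁻ be the coordinatewise maximum and minimum of π and π′. For each j,

$$p_j(\pi^-)=\max\{p_j(\pi),p_j(\pi')\},\qquad p_j(\pi^+)\le\min\{p_j(\pi),p_j(\pi')\}.$$

It follows that

$$D_{J'}(\pi^+)-D_{J'}(\pi')\le D_J(\pi^+)-D_J(\pi')\le D_J(\pi)-D_J(\pi^-)\le0.$$

So π⁺ is optimal for J′. By complementary slackness, p_j(π⁺) = 0 for every j ∈ J′ unassigned under S. Deleting these objects changes neither the dual cost of π⁺ nor the optimal value, so (a) holds for π⁺.

Since π⁺ ≥ π, property (b) holds too, and so does (c) for persons removed earlier. If i is removed now because its selection j′ is unassigned, then π⁺_i ≥ a_ij′ ≥ a_ij for every fresh j ∈ A(i). If i ran out of fresh neighbors, (c) is vacuous.

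At termination, (b) and (c) give p_j(π) = 0 for all j ∉ J. The dual cost of π in the full problem is therefore D_J(π), which equals the benefit of S. Hence S is optimal.

Finally, suppose that all persons must be assigned and that this is feasible. Add 2mC to every benefit, which only shifts the values of bids. An assignment with m pairs then has benefit at least m(2m−1)C. Any smaller assignment has benefit at most (m−1)(2m+1)C, which is less. An optimal solution of the shifted optional problem thus solves the original problem. □

## 6. Multiassignment problems

In the two-sided multiassignment problem, (43) of [BCT93], each object j receives a set X_j ⊆ B(j) with 1 ≤ |X_j| ≤ α_j. Every person must belong to at least one X_j, and the total benefit is to be maximized. We may assume that α_j ≤ m. The case where all α_j = 1 is the one-sided problem, (30) of [BCT93].

**PROPOSITION 8.** *A feasible two-sided multiassignment problem with integer benefits in [−C, C] can be solved exactly, in deterministic polynomial time, with 2σ + O(m log⁶(2mC)) forward and reverse bids, where σ is the number of pairs in the solution returned. For the one-sided problem, n + O(m log⁶(2mC)) bids suffice.*

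*Proof.* Each object j builds a set T_j by reverse bids. It takes its best person, and then takes further persons in order of decreasing benefit, as long as the benefit is positive and |T_j| < α_j. This uses at most min{α_j, 2|T_j|} bids.

Replace j by α_j *slots*. Each i ∈ T_j owns one slot, whose cost is a_ij. The remaining slots are unowned and have cost 0. Among the slots of j, a person i ∈ T_j may take only its own, with benefit 0. A person i ∈ B(j) ∖ T_j, called an *outsider*, may take any of them, with benefit a_ij minus the cost of the slot. By the choice of T_j, all slot benefits lie in [−2C, 0].

Let A₀ be the total benefit of the sets T_j. Given an assignment of all persons to distinct slots, form X_j from T_j by inserting the outsiders who took slots of j and removing the owners of those slots. The result is a feasible multiassignment with |X_j| ≥ |T_j|. Its benefit is A₀ plus that of the slot assignment.

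Conversely, take any feasible multiassignment. For each j, place the members of X_j ∩ T_j in their own slots. Place the other members of X_j in the slots of absent owners as far as possible, and then in unowned slots. An owned slot left empty has positive cost: if |T_j| ≥ 2 all owned slots have positive cost, and if |T_j| = 1 the owned slot is filled because X_j is nonempty. Hence the benefit of the multiassignment is at most A₀ plus the sum of the slot benefits of these placements. Keeping just one placement for each person cannot decrease that sum.

The slot problem is therefore a feasible asymmetric assignment problem, and an optimal solution of it gives an optimal multiassignment.

Each bid in the slot problem can be simulated with one bid in the original problem. For a forward bid of i, price each object j with i ∉ T_j at the minimum over its slots of cost plus price. Price the other objects at ∞, and compare the answer with the slots that i owns. For a reverse bid of a slot of j, let j bid with profit ∞ on T_j, subtract the cost of the slot, and compare the answer with the owner, if there is one.

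The result now follows from Proposition 7 and the inequality Σ_j|T_j| ≤ σ. □
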